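\documentclass{amsart}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\usepackage[margin=1.3in]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{cor}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\D}{\mathbb{D}}
\newcommand{\Out}{\mathcal{O}}
\DeclareMathOperator{\supp}{Supp}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\diam}{diam}
\DeclareMathOperator{\card}{card}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\mult}{mult}

\begin{document}

\title[Counting outliers]{Counting the outliers of unitarily invariant models with increasingly many spikes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
In the model $A_N+U_NB_NU_N^*$, one spike of $A_N$ can produce several outliers. We ask how many, and how fast the outliers approach the bulk when infinitely many spikes accumulate at the support. Assuming that the two limiting eigenvalue distributions are compactly supported and are not point masses, we give a sharp bound, independent of $B_N$, on the number of outliers of a spike, and a Lieb--Thirring inequality with sharp constants for every exponent $p\ge0$. For spikes decreasing strictly to the upper edge of the support we determine, apart from one borderline case, which sequences of outlier counts occur. The bound for one spike extends to the positive multiplicative model, and to the unitary one with nonzero first moments. It fails for the polynomial $b+bab$, where a single spike can have infinitely many outliers.
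\end{abstract}
\maketitle

\section{Introduction}

Let $A_N$ and $B_N$ be Hermitian $N\times N$ matrices whose empirical eigenvalue distributions converge to compactly supported measures $\mu$ and $\nu$, and let $U_N$ be a Haar unitary matrix. By asymptotic freeness \cite{V}, the eigenvalue distribution of
\[X_N=A_N+U_NB_NU_N^*\]
converges to the free convolution $\mu\boxplus\nu$. If all eigenvalues of $A_N$ and $B_N$ approach the supports of $\mu$ and $\nu$, then all eigenvalues of $X_N$ approach $K=\supp(\mu\boxplus\nu)$, by a theorem of Collins and Male \cite{CM}.

An eigenvalue $\theta$ of $A_N$ that stays outside $\supp(\mu)$ is a \emph{spike}. Belinschi, Bercovici, Capitaine and F\'evrier \cite{BBCF} showed that it produces an \emph{outlier} of $X_N$ at every solution $\rho\in\R\setminus K$ of $\omega_1(\rho)=\theta$, where $\omega_1$ is the first subordination function. Thompson \cite{T} extended this to infinite sequences of spikes $\theta_i$ of $A_N$ and $\tau_j$ of $B_N$ that accumulate at the supports. The limiting spectrum is then
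\begin{equation}\label{Kprime}
K'=K\cup\bigcup_{i\ge1}\omega_1^{-1}(\{\theta_i\})\cup\bigcup_{j\ge1}\omega_2^{-1}(\{\tau_j\}).
\end{equation}

Our question is how large $K'\setminus K$ can be. How many outliers can the $i$-th spike have? If the spikes approach the supports at a given rate, must the outliers approach $K$ at that rate? The difficulty is that $\omega_1$ need not be injective on $\R\setminus K$, and $K$ can have infinitely many gaps.

When $\nu$ is semicircular, a spike has at most one outlier \cite{CDFF}. It was discovered in \cite{BBCF} that in general it can have several. The introduction of that paper speaks of a finite but arbitrarily large set, while its Section 2.1 and the survey \cite{CD} allow for infinitely many. If the supports have $n_1$ and $n_2$ components, then $K$ has fewer than $2n_1n_2$ components \cite{MS,BBH}, and this bounds the count because $\omega_1$ is injective on each gap. We know of no earlier bound without such a hypothesis.

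We show that, when neither measure is a point mass, there is a bound that does not involve $\nu$ at all. Let $G_\mu$ be the Cauchy transform of $\mu$, suppose that $G_\mu(\theta)\ne0$, and put $\kappa=(1/G_\mu)'(\theta)-1>0$. Attach to each outlier $\rho$ the eigenvector overlap $m=1/\omega_1'(\rho)$. Then $\theta$ has finitely many outliers, say $n$, and
\begin{equation}\label{budget}
m_1+\dots+m_n+(n-1)\kappa\le1 .
\end{equation}
As $\nu$ varies, this is the only restriction on the positions and on the overlaps $m_k\in(0,1)$. For infinite sequences of spikes we then obtain:
\begin{enumerate}[\indent {$-$}]
\item a bound on $\sum\dist(\rho,K)^p$ by the corresponding sum over the spikes, for every $p\ge0$;
\item a necessary condition for $K'\setminus K$ to be infinite;
\item for spikes decreasing strictly to $\max\supp(\mu)$, a description of all possible sequences of outlier counts, apart from one borderline case.
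\end{enumerate}
Section 5 extends \eqref{budget} to the two multiplicative models of \cite{BBCF,T}. Section 6 shows that no such bound holds for general polynomial models.

Inequality \eqref{budget} comes from combining two known tools. One is the description of $\R\setminus K$ by Belinschi, Bercovici and Ho \cite{BBH}, which builds on work of Lehner \cite{L}. The other is the Aronszajn--Donoghue formula for the atoms of a rank one perturbation \cite{Do}. The resulting count is analogous to the count of atoms of a free convolution by Bercovici and Voiculescu \cite{BV}.

\section{Statement of Main Results}

In Sections 2--4, $\mu$ and $\nu$ are compactly supported probability measures on $\R$, and \emph{neither is a point mass}. We write
\[G_\mu(z)=\int\frac{d\mu(t)}{z-t},\qquad F_\mu=\frac1{G_\mu},\qquad \kappa_\mu(x)=F_\mu'(x)-1\quad(x\in\R\setminus\supp(\mu)),\]
with $\kappa_\mu(x)=\infty$ if $G_\mu(x)=0$. The subordination functions are the analytic self-maps $\omega_1,\omega_2$ of $\C^+$ with $\omega_k(z)/z\to1$ at infinity and
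\begin{equation}\label{sub}
F_{\mu\boxplus\nu}(z)=F_\mu(\omega_1(z))=F_\nu(\omega_2(z))=\omega_1(z)+\omega_2(z)-z .
\end{equation}
They continue meromorphically to the complement of $K$ in the Riemann sphere. On $\R\setminus K$ they are real or infinite, $\omega_1$ omits $\supp(\mu)$, and $\omega_2$ omits $\supp(\nu)$ \cite[Lemma 3.1]{BBCF}. We have $\omega_k'\ge1$ at every point of $\R\setminus K$ that is not a pole.

Call a sequence $(\theta_i)$ in $\R\setminus\supp(\mu)$ \emph{admissible} for $\mu$ if $\dist(\theta_i,\supp(\mu))\to0$. The next theorem is \cite[Theorem 2.5]{T}. Its version for finitely many spikes is \cite[Theorem 2.1]{BBCF}.

\begin{theorem}\label{thompson}
Suppose the following.
\begin{enumerate}[$1$.]
\item $(\theta_i)$ is admissible for $\mu$, and $(\tau_j)$ is admissible for $\nu$.
\item $A_N$ and $B_N$ are deterministic Hermitian matrices with limiting eigenvalue distributions $\mu$ and $\nu$.
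\item The eigenvalues of $A_N$ are $\theta_1,\dots,\theta_{\varphi(N)}$, where $\varphi(N)\uparrow\infty$ and $\varphi(N)=o(N)$, together with numbers whose largest distance from $\supp(\mu)$ tends to zero. The analogous condition holds for $B_N$.
\end{enumerate}
Then, almost surely, each neighborhood of the set $K'$ in \eqref{Kprime} contains $\sigma(X_N)$ for large $N$. A sufficiently small neighborhood of $\rho\in K'\setminus K$ eventually contains exactly
\[\mult(\rho)=\card\{i:\omega_1(\rho)=\theta_i\}+\card\{j:\omega_2(\rho)=\tau_j\}\]
eigenvalues of $X_N$.
\end{theorem}

We also need \cite[Theorem 4.5]{BBH}.

\begin{theorem}\label{bbh}
The map $\rho\mapsto(\omega_1(\rho),\omega_2(\rho))$ is a bijection from $\{\rho\in\R\setminus K:G_{\mu\boxplus\nu}(\rho)\ne0\}$ onto the set of real pairs $(\theta,\tau)$ such that
\[\theta\notin\supp(\mu),\qquad\tau\notin\supp(\nu),\qquad G_\mu(\theta)=G_\nu(\tau)\ne0,\qquad\kappa_\mu(\theta)\kappa_\nu(\tau)<1 .\]
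Its inverse is $(\theta,\tau)\mapsto\theta+\tau-F_\mu(\theta)$.
\end{theorem}

For $\theta\in\R\setminus\supp(\mu)$, let
\[\Out(\theta)=\{\rho\in\R\setminus K:\omega_1(\rho)=\theta\},\qquad n(\theta)=\card\Out(\theta).\]
The \emph{overlap} of $\rho\in\Out(\theta)$ is $m(\rho)=1/\omega_1'(\rho)$. In the model with finitely many spikes, it is the limiting squared length of the projection of a unit $\theta$-eigenvector of $A_N$ onto the eigenspaces of $X_N$ near $\rho$ \cite[Theorem 2.1(3)]{BBCF}. We state our results for spikes of $A_N$. Exchanging $\mu$ and $\nu$ gives them for spikes of $B_N$.

\begin{theorem}\label{one}
Fix $\mu$ and $\theta\in\R\setminus\supp(\mu)$, and set $\kappa=\kappa_\mu(\theta)$. If $G_\mu(\theta)=0$, then $n(\theta)\le1$ for every $\nu$. If $G_\mu(\theta)\ne0$, the following hold.
\begin{enumerate}[$1$.]
\item For every $\nu$, the set $\Out(\theta)$ is finite and its overlaps satisfy \eqref{budget}. In particular,
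\[n(\theta)\le\lceil1/\kappa\rceil<1+\frac{\max_{t\in\supp(\mu)}|\theta-t|^2}{\Var(\mu)} .\]
\item Let $\rho_1,\dots,\rho_n$ be distinct real numbers, and let $m_1,\dots,m_n\in(0,1)$ satisfy \eqref{budget}. Then there is a finitely supported $\nu$ with $\Out(\theta)=\{\rho_1,\dots,\rho_n\}$ and $m(\rho_k)=m_k$ for all $k$.
\end{enumerate}
\end{theorem}

\begin{example}\label{ex1}
As in \cite[Example 2.3]{T}, let $\mu=\frac12(\delta_{-3}+\delta_3)$ and let $\nu$ be the standard semicircle law. The spike $7$ of $B_N$ has two outliers, near $8.1276$ and $-0.9817$. Lemma \ref{criterion} below gives the overlaps $0.8735$ and $0.1047$, to four places. Their sum is $1-\kappa_\nu(7)$, where $\kappa_\nu(7)\approx0.0217$, so \eqref{budget} is an equality here. On the other side, $\kappa_\mu(\theta)=9/\theta^2$. The spike $6$ of $A_N$ therefore has at most four outliers, whatever law replaces the semicircle.
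\end{example}

We turn to the rate of accumulation. Sharp constants require a slightly modified distance. For a compact set $S\subset\R$ with at least two points and $x\in\R\setminus S$, define
\[\frac1{h_S(x)}=\max_{t\in S}\frac1{x-t}-\min_{t\in S}\frac1{x-t}.\]
With $d=\dist(x,S)$, we have $d/2\le h_S(x)\le d$ in a bounded gap of $S$, and $h_S(x)=d(1+d/\diam S)$ outside the convex hull of $S$. Put $L_p(\infty)=1$ and
\[L_p(\kappa)=\max\big\{n^{1-p}(1-(n-1)\kappa)^p:\ n=1,2,\dots,\ (n-1)\kappa<1\big\}.\]
Thus $L_0(\kappa)=\lceil1/\kappa\rceil$ for $0<\kappa<\infty$, and $L_p=1$ for $p\ge1$.

\begin{theorem}\label{LT}
Let $p\ge0$.
\begin{enumerate}[$1$.]
\item For every $\theta\in\R\setminus\supp(\mu)$,
\begin{equation}\label{LTone}
\sum_{\rho\in\Out(\theta)}h_K(\rho)^p\le L_p(\kappa_\mu(\theta))\,h_{\supp(\mu)}(\theta)^p .
\end{equation}
\item For admissible sequences $(\theta_i)$ and $(\tau_j)$,
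\[\sum_{\rho\in K'\setminus K}\mult(\rho)\dist(\rho,K)^p\le C_1\sum_i\dist(\theta_i,\supp(\mu))^p+C_2\sum_j\dist(\tau_j,\supp(\nu))^p .\]
Here $C_1$ depends only on $p$, $\mu$ and $\sup|\theta_i|$, and $C_2$ only on $p$, $\nu$ and $\sup|\tau_j|$.
\item The constant in \eqref{LTone} is sharp in the following sense. If $p=0$ and $G_\mu(\theta)\ne0$, equality holds for some $\nu$. Suppose that $p>0$ and that $\kappa_\mu(\theta)$ stays bounded as $\theta\downarrow e=\max\supp(\mu)$. Then for each $\varepsilon>0$ there is a $\nu$ for which the left side exceeds $1-\varepsilon$ times the right side, for all $\theta>e$ close enough to $e$.
\end{enumerate}
\end{theorem}

Every number in $(0,\infty)$ occurs as the limit $\kappa_\mu(e+)$, already for measures with two atoms. For $p\ge1$, inequalities like the one in part 2 hold for all compact self-adjoint perturbations, by a theorem of Kato \cite{K}. For $p<1$ they do not, and part 2 fails if $\mu$ is allowed to be a point mass (Example \ref{pointmass}).

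Call $e\in\supp(\mu)$ \emph{transparent} if $\mu(\{e\})>0$ or $\int(e-t)^{-2}\,d\mu(t)<\infty$.

\begin{theorem}\label{finite}
Let $(\theta_i)$ be admissible for $\mu$. If a subsequence with $n(\theta_i)\ge1$ converges to $e$, then $e$ is transparent. Consequently, if neither $\supp(\mu)$ nor $\supp(\nu)$ has a transparent boundary point, then $K'\setminus K$ is finite for all admissible sequences of spikes.
\end{theorem}

For densities of power type with exponents in $(-1,1)$, the underlying separation of the subordination functions from the supports goes back to \cite{BES,MS}. The integral in the definition is familiar from deformed Wigner matrices \cite{CDFF,LS}.

Although all the spikes share the single analytic function $\omega_1$, their outlier counts can be prescribed independently.

\begin{theorem}\label{sequence}
Suppose the following.
\begin{enumerate}[\indent {$-$}]
\item $(\theta_i)$ is admissible for $\mu$, and the numbers $c_i=F_\mu(\theta_i)$ are finite and bounded.
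\item Each $c_i$ has positive distance from $\{c_j:j\ne i\}$.
\item $(n_i)$ is a sequence of nonnegative integers.
\end{enumerate}
Set $\kappa_i=\kappa_\mu(\theta_i)$. Then:
\begin{enumerate}[$1$.]
\item If some $\nu$ gives $n(\theta_i)=n_i$ for all $i$, then $(n_i-1)\kappa_i<1$ for all $i$, and $\{\kappa_i:n_i\ge1\}$ is bounded.
\item If $\sup_i(n_i-1)\kappa_i<1$ and $\{\kappa_i:n_i\ge1\}$ is bounded, then such a $\nu$ exists.
\end{enumerate}
\end{theorem}

\begin{cor}\label{edge}
Let $\theta_i$ decrease strictly to $e=\max\supp(\mu)$, and suppose that $1/\kappa_\mu(e+)$ is not a positive integer. A sequence $(n_i)$ of nonnegative integers equals $(n(\theta_i))$ for some $\nu$ if and only if
\begin{enumerate}[\indent {$-$}]
\item $n_i\le\lceil1/\kappa_\mu(\theta_i)\rceil$ for every $i$, and
\item $e$ is transparent, or $n_i=0$ for all large $i$.
\end{enumerate}
\end{cor}

\section{Preliminary Results}

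The reciprocal Cauchy transforms of compactly supported probability measures are exactly the functions
\begin{equation}\label{nev}
F(z)=z-a+\int\frac{d\sigma(t)}{t-z},
\end{equation}
with $a\in\R$ and $\sigma$ a finite positive measure of compact support. Here $a$ is the mean, $\sigma(\R)$ is the variance, and $\sigma$ is carried by the convex hull of the support \cite[Section 3.1]{BBCF}. Rational functions correspond to finitely supported measures. If $F$ is analytic at a real solution $x$ of $F(x)=c$, we call $1/F'(x)\in(0,1]$ the \emph{weight} of that solution. The first lemma is classical \cite{Do}.

\begin{lemma}\label{weights}
Let $c\in\R\setminus\{0\}$. The weights of the solutions of $F_\nu(\tau)=c$ in $\R\setminus\supp(\nu)$ have sum at most $1$. Conversely, let $\lambda$ be a finitely supported probability measure with at least two atoms. Then $F_\lambda+c=F_\nu$ for a finitely supported $\nu$ that is not a point mass. The solutions for this $\nu$ are the atoms of $\lambda$, and their weights are the masses.
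\end{lemma}

\begin{proof}
By \eqref{nev}, $F_\nu-c=F_\lambda$ for a probability measure $\lambda$ with the same variance as $\nu$. At a solution $\tau$,
\[\lambda(\{\tau\})=\lim_{y\downarrow0}\frac{iy}{F_\nu(\tau+iy)-c}=\frac1{F_\nu'(\tau)},\]
which proves the first assertion. For the converse, $\nu$ exists by \eqref{nev}. At an atom of $\lambda$ the rational function $G_\nu$ takes the finite value $1/c$, so this atom lies outside $\supp(\nu)$. The same computation gives its weight.
\end{proof}

\begin{lemma}\label{criterion}
Let $\theta\in\R\setminus\supp(\mu)$ with $G_\mu(\theta)\ne0$, and set $c=F_\mu(\theta)$ and $\kappa=\kappa_\mu(\theta)$. The formula $\rho=\theta+\tau-c$ is a bijection onto $\Out(\theta)$ from the set of solutions $\tau\in\R\setminus\supp(\nu)$ of $F_\nu(\tau)=c$ whose weight $w$ exceeds $\kappa/(1+\kappa)$. Moreover,
\begin{equation}\label{overlap}
m(\rho)=(1+\kappa)w-\kappa .
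\end{equation}
\end{lemma}

\begin{proof}
Every $\rho\in\Out(\theta)$ has $G_{\mu\boxplus\nu}(\rho)=G_\mu(\theta)\ne0$. The inequality $\kappa(1/w-1)<1$ is equivalent to $w>\kappa/(1+\kappa)$, so the bijection is that of Theorem \ref{bbh}. Differentiating \eqref{sub} at $\rho$ gives
\[\frac{1+\kappa}{m(\rho)}=\frac{\omega_2'(\rho)}{w}=\frac1{m(\rho)}+\omega_2'(\rho)-1 .\]
Eliminating $\omega_2'(\rho)$ gives \eqref{overlap}.
\end{proof}

\begin{lemma}\label{variance}
Let $x\in\R\setminus\supp(\mu)$ with $G_\mu(x)\ne0$, and let $R=\max_{t\in\supp(\mu)}|x-t|$. Then
\[\kappa_\mu(x)\ge\frac{\Var(\mu)}{R^2}\ge\frac{\Var(\mu)}{(|F_\mu(x)|+\diam\supp(\mu))^2}.\]
\end{lemma}

\begin{proof}
Put $c=F_\mu(x)$. Direct computation gives
\begin{equation}\label{L2}
\int\Big(\frac c{x-t}-1\Big)d\mu(t)=0,\qquad\int\Big(\frac c{x-t}-1\Big)^2d\mu(t)=\kappa_\mu(x).
\end{equation}
Hence $\Var(\mu)\le\int(c-x+t)^2\,d\mu(t)\le R^2\kappa_\mu(x)$. If $x$ is in the convex hull of the support, then $R\le\diam\supp(\mu)$. Otherwise $R=\dist(x,\supp(\mu))+\diam\supp(\mu)$, and this distance is at most $|c|$.
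\end{proof}

\begin{lemma}\label{transparent}
Let $x_i\in\R\setminus\supp(\mu)$ converge to $e\in\supp(\mu)$, and suppose that for some constant $C$,
\begin{equation}\label{spherical}
\int\frac{d\mu(t)}{(x_i-t)^2}\le C\,(1+G_\mu(x_i)^2)\quad\text{for all }i.
\end{equation}
Then $e$ is transparent. If $e=\max\supp(\mu)$, then $\kappa_\mu$ decreases on $(e,\infty)$, and $\kappa_\mu(e+)<\infty$ if and only if $e$ is transparent.
\end{lemma}

\begin{proof}
Write $g_i=|G_\mu(x_i)|$. If a subsequence of $(g_i)$ is bounded, Fatou's lemma gives $\int(e-t)^{-2}d\mu(t)<\infty$. Otherwise $g_i\to\infty$. For fixed $r>0$ and large $i$, the Cauchy--Schwarz inequality gives
\[g_i\le\big(C(1+g_i^2)\,\mu([e-r,e+r])\big)^{1/2}+2/r .\]
Thus $\mu([e-r,e+r])\ge1/C$ for every $r$, and $e$ is an atom.

Now let $e=\max\supp(\mu)$. By \eqref{nev}, $\kappa_\mu(x)=\int(x-t)^{-2}d\sigma(t)$ decreases for $x>e$. We also have
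\[1+\kappa_\mu(x)=G_\mu(x)^{-2}\int(x-t)^{-2}\,d\mu(t),\]
so a finite limit implies \eqref{spherical}. Conversely, the right side tends to $1/\mu(\{e\})$ if $e$ is an atom. It stays bounded if $\int(e-t)^{-2}d\mu(t)<\infty$, because $G_\mu(e+)>0$.
\end{proof}

The last lemma is a form of the Schwarz--Pick inequality.

\begin{lemma}\label{pick}
If $\rho\in\Out(\theta)$, then $h_K(\rho)\le m(\rho)\,h_{\supp(\mu)}(\theta)$.
\end{lemma}

\begin{proof}
Let $[a,b]$ and $[a',b']$ be the convex hulls of $\{1/(\rho-t):t\in K\}$ and $\{1/(\theta-t):t\in\supp(\mu)\}$. With $m=m(\rho)$, we must show that $b'-a'\le m(b-a)$. The function
\[v(u)=\frac1{\theta-\omega_1(\rho-1/u)}\]
maps $\C^+$ to itself, is meromorphic off $[a,b]$, and satisfies $v(u)=mu+O(1)$ at infinity. On $\R\setminus[a,b]$ it is real and increasing between poles. It omits $a'$ and $b'$ there, because $\omega_1$ omits $\supp(\mu)$.

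If $v$ had poles in $(b,\infty)$, it would take every real value to the right of the largest one. Hence it has none, and $v>b'$ on $(b,\infty)$. Likewise $v$ is finite and less than $a'$ on $(-\infty,a)$. The Nevanlinna representation therefore reads
\[v(u)=mu+\gamma+\int_{[a,b]}\frac{d\sigma(t)}{t-u},\qquad\gamma\in\R,\quad\sigma\ge0 .\]
For $u>b$ this gives $b'<mu+\gamma$, and for $u<a$ it gives $a'>mu+\gamma$. Let $u$ tend to the two endpoints and subtract.
\end{proof}

\section{Proof of the Main Results}

\begin{proof}[Proof of Theorem \ref{one}]
Suppose first that $G_\mu(\theta)=0$, and let $\rho\in\Out(\theta)$. By \eqref{sub}, $\omega_2(z)\to\infty$ as $z\to\rho$. Then \eqref{sub} and \eqref{nev} give
\[\theta-\rho=\lim_{z\to\rho}\big(F_\nu(\omega_2(z))-\omega_2(z)\big)=-\int t\,d\nu(t),\]
so $\rho$ is unique.

Now let $c=F_\mu(\theta)$ be finite. We have $\kappa>0$ by Lemma \ref{variance}. By Lemma \ref{criterion}, the outliers correspond to distinct solutions of $F_\nu(\tau)=c$ with weights $(m(\rho)+\kappa)/(1+\kappa)$. Lemma \ref{weights} gives
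\[\sum_{\rho\in\Out(\theta)}(m(\rho)+\kappa)\le1+\kappa .\]
This proves finiteness and \eqref{budget}. Since the overlaps are positive, $(n(\theta)-1)\kappa<1$, and Lemma \ref{variance} completes part 1.

For part 2, set $\tau_k=\rho_k-\theta+c$ and $w_k=(m_k+\kappa)/(1+\kappa)$. Then $\kappa/(1+\kappa)<w_k<1$ and $\sum w_k\le1$. Let $\lambda$ have mass $w_k$ at $\tau_k$, and divide the remaining mass among finitely many other points, giving each at most $\kappa/(1+\kappa)$. By Lemmas \ref{weights} and \ref{criterion}, the measure $\nu$ with $F_\nu=F_\lambda+c$ has the required outliers and overlaps.
\end{proof}

\begin{proof}[Proof of Theorem \ref{LT}]
By Lemma \ref{pick}, part 1 reduces to $\sum m(\rho)^p\le L_p(\kappa)$, where $\kappa=\kappa_\mu(\theta)$. This is clear if $n=n(\theta)\le1$, so let $n\ge2$. For $p\le1$, concavity and \eqref{budget} give
\[\sum m(\rho)^p\le n^{1-p}\Big(\sum m(\rho)\Big)^p\le n^{1-p}(1-(n-1)\kappa)^p\le L_p(\kappa).\]
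For $p\ge1$ we have $\sum m(\rho)^p\le\sum m(\rho)\le1$.

For part 2, sum \eqref{LTone} over the spikes of both matrices, and compare $h_S$ with the distance. The constants are uniform because $L_p(\kappa)\le1+1/\kappa$ and, by Lemma \ref{variance}, $\kappa_\mu$ and $\kappa_\nu$ have positive lower bounds on bounded sets.

In part 3, the case $p=0$ follows from Theorem \ref{one}(2) with small overlaps. Let $p>0$, and put $\kappa=\kappa_\mu(e+)$ and $c=F_\mu(e+)\in[0,\infty)$. Choose $n$ attaining the maximum in $L_p(\kappa)$, and let
\[0<m<\frac{1-(n-1)\kappa}n,\qquad w=\frac{m+\kappa}{1+\kappa}.\]
Then $nw<1$. Take a finitely supported probability measure $\lambda$ with mass $w$ at each of $n$ points $x_1,\dots,x_n$, and define $\nu$ by $F_\nu=F_\lambda+c$.

For $\theta$ in a short interval $(e,e+r)$, the equation $F_\nu(x)=F_\mu(\theta)$ has solutions $x_k(\theta)$, smooth in $\theta$, which tend to $x_k$ as $\theta\downarrow e$. Their weights tend to $w$, and they lie outside $\supp(\nu)$ because $F_\mu(\theta)\ne0$. After decreasing $r$, Lemma \ref{criterion} shows that $\rho_k(\theta)=\theta+x_k(\theta)-F_\mu(\theta)$ are $n$ distinct outliers of $\theta$, with overlaps tending to $m$.

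Since $\omega_1(\rho_k(\theta))=\theta$, the derivative $\rho_k'(\theta)$ equals the overlap. Thus $\rho_k$ maps $(e,e+r)$ increasingly onto an interval $(E_k,E_k')$ disjoint from $K$, and
\[h_K(\rho_k(\theta))\ge\Big(\frac1{\rho_k(\theta)-E_k}+\frac1{E_k'-\rho_k(\theta)}\Big)^{-1}=(m+o(1))(\theta-e).\]
The left side of \eqref{LTone} is therefore at least $(nm^p+o(1))(\theta-e)^p$. The right side is $(L_p(\kappa)+o(1))(\theta-e)^p$, since $L_p$ is continuous on $(0,\infty)$ for $p>0$. Choosing $m$ close to its upper bound finishes the proof.
\end{proof}

\begin{proof}[Proof of Theorem \ref{finite}]
Let $n(\theta)\ge1$ and $G_\mu(\theta)\ne0$, and put $\ell=\diam\supp(\nu)$. Theorem \ref{bbh} provides $\tau$ with $F_\nu(\tau)=F_\mu(\theta)$ and $\kappa_\mu(\theta)\kappa_\nu(\tau)<1$. Lemma \ref{variance}, applied to $\nu$, gives
\begin{equation}\label{visible}
\kappa_\mu(\theta)\le\frac{(|F_\mu(\theta)|+\ell)^2}{\Var(\nu)} .
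\end{equation}
Equivalently,
\[\int\frac{d\mu(t)}{(\theta-t)^2}\le G_\mu(\theta)^2+\frac{(1+\ell|G_\mu(\theta)|)^2}{\Var(\nu)} .\]
The set $\{\theta:n(\theta)\ge1\}$ is open and the zeros of $G_\mu$ in it are isolated, so the last inequality holds on all of this set. Lemma \ref{transparent} now gives the first assertion.

An admissible sequence is bounded, and its limit points lie on the boundary of the support. If no such point is transparent, only finitely many spikes have outliers. Each of them has finitely many by Theorem \ref{one}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{sequence}]
Part 1 follows from Theorem \ref{one} and \eqref{visible}. For part 2 we construct $F_\nu$ as an infinite composition, in which the $k$-th factor splits one solution of $F=c_k$ into several.

\smallskip
\textit{Step} 1. We first reduce the problem to a condition on weights. Put $s_i=\kappa_i/(1+\kappa_i)$. Lemma \ref{variance} gives $\inf s_i>0$. The hypotheses give a positive lower bound for
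\[1-n_is_i=\frac{1-(n_i-1)\kappa_i}{1+\kappa_i}.\]
Choose $\eta>0$ such that $\eta<s_i$ and $n_is_i<1-\eta$ for all $i$. Set $r_i=n_i$ if $n_i\ge1$, and let $r_i$ be an integer greater than $2/\eta$ if $n_i=0$. To ensure that $\nu$ is not a point mass, we add the data $c_0=1+\sup_{i\ge1}|c_i|$ and $r_0=2$.

Say that $F$ is \emph{good at $i$} if the equation $F(x)=c_i$ has $r_i$ distinct real solutions with weights in $((1-\eta)/r_i,\,2/r_i)$. Suppose that $F_\nu$ is good at $i\ge1$, with these solutions outside $\supp(\nu)$. Their weights exceed $s_i$ if $n_i\ge1$, and are less than $s_i$ if $n_i=0$. By Lemma \ref{weights}, all other solutions have total weight less than $\eta<s_i$. Lemma \ref{criterion} then gives $n(\theta_i)=n_i$.

\smallskip
\textit{Step} 2. We next define the factors. Let $H_k$ be the reciprocal Cauchy transform of a uniform distribution on $r_k$ points with mean zero, and put
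\[\Phi_{k,\varepsilon}(u)=c_k+\varepsilon H_k\Big(\frac{u-c_k}\varepsilon\Big).\]
The equation $\Phi_{k,\varepsilon}(u)=c_k$ has $r_k$ solutions, each of the form $c_k+O(\varepsilon)$ and of weight $1/r_k$. Since $H_k(u)=u+O(1/u)$ at infinity, for every $d>0$ we have
\begin{equation}\label{small}
\sup_{u\in\C,\ |u-c_k|\ge d}|\Phi_{k,\varepsilon}(u)-u|\longrightarrow0\qquad(\varepsilon\downarrow0).
\end{equation}
Hence, uniformly for $c$ in a compact subset of $\R\setminus\{c_k\}$, the equation $\Phi_{k,\varepsilon}(u)=c$ has a real solution $c+o(1)$ of weight $1+o(1)$.

Set $F_{-1}(z)=z$ and $F_k=\Phi_{k,\varepsilon_k}\circ F_{k-1}$ for $k\ge0$. Each $F_k$ is a rational self-map of $\C^+$ with $F_k(z)=z-v_k/z+O(z^{-2})$, where $0<v_0\le v_1\le\cdots$. So $F_k=F_{\nu_k}$ for a finitely supported $\nu_k$ of variance $v_k$.

\smallskip
\textit{Step} 3. Let $S_k$ be the closure of $\{c_j:j>k\}$. It is compact and does not contain $c_k$ when $k\ge0$. We choose the $\varepsilon_k$ inductively so that:
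\begin{enumerate}[\indent (a)]
\item $F_k$ is good at $k$;
\item for every $c\in S_k$, the equation $F_k(x)=c$ has a solution of weight greater than $1-\eta$;
\item $|F_k-F_{k-1}|\le2^{-k-2}$ on $\{|z|\ge c_0+2\}$, and $|F_k-F_{k-1}|\le2^{-k}\gamma_i$ on $Q_i$ for $0\le i<k$.
\end{enumerate}
Here $Q_i$ and $\gamma_i>0$ are fixed as soon as $F_i$ is constructed. The set $Q_i$ is a union of small disjoint closed discs centered at the $r_i$ solutions in (a). By Rouch\'e's theorem and Cauchy's estimates, the discs and $\gamma_i$ can be chosen with the following property. Every function that is continuous on $Q_i$, analytic in its interior, symmetric under complex conjugation, and within $\gamma_i$ of $F_i$ on $Q_i$, is good at $i$ with solutions interior to $Q_i$. It also omits on $Q_i$ the value $0$ and the values $c_j$, $j\ne i$.

Property (b) holds for $k=-1$. Suppose that the construction has reached $k-1$. By (b), compactness and the inverse function theorem, there is $\eta'<\eta$ such that $F_{k-1}(x)=u$ has a solution of weight greater than $1-\eta'$ for every real $u$ in a neighborhood of $S_{k-1}$. Apply this to the solutions $u$ found in Step 2 for $c=c_k$ and for $c\in S_k$. Weights multiply under composition, so (a) and (b) hold for all small $\varepsilon_k$.

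By the earlier instances of (c), $F_{k-1}$ is within $\gamma_i$ of $F_i$ on $Q_i$ for $0\le i<k$, and within $1/2$ of the identity on $\{|z|\ge c_0+2\}$. It therefore stays a positive distance from $c_k$ on these finitely many sets. By \eqref{small}, (c) holds for all small $\varepsilon_k$ as well.

\smallskip
\textit{Step} 4. By (c), the $F_k$ have no zeros on $\{|z|\ge c_0+2\}$ and converge there. Thus the $\nu_k$ are carried by a fixed compact interval and converge weakly to a measure $\nu$ with $\Var(\nu)\ge v_0>0$. In particular, $F_k\to F_\nu$ off the real line. On $Q_i$ the $F_k$ converge uniformly to a function within $\gamma_i$ of $F_i$. This function continues $F_\nu$ analytically and is real and nonzero on $Q_i\cap\R$, so the interior of $Q_i$ misses $\supp(\nu)$. It is good at $i$, and Step 1 completes the proof.
\end{proof}

\begin{proof}[Proof of Corollary \ref{edge}]
The $c_i$ are positive and strictly decreasing, so Theorem \ref{sequence} applies. The first condition of the corollary is $(n_i-1)\kappa_i<1$. By Lemma \ref{transparent}, the second is the boundedness of $\{\kappa_i:n_i\ge1\}$. It remains to see that together they imply $\limsup(n_i-1)\kappa_i<1$. This is clear if $n_i=0$ for large $i$. Otherwise $\kappa_i\uparrow\kappa_\mu(e+)<\infty$, the $n_i$ are bounded, and the upper limit is an integer multiple of $\kappa_\mu(e+)$. It is at most $1$, and by hypothesis it is not equal to $1$.
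\end{proof}

\section{Multiplicative Cases}

We consider two further models, again assuming that neither $\mu$ nor $\nu$ is a point mass:
\begin{enumerate}[\indent {$-$}]
\item $A_N^{1/2}U_NB_NU_N^*A_N^{1/2}$, with $\mu,\nu$ compactly supported on $[0,\infty)$; here we put $\Gamma=(0,\infty)$ and $\Omega=\C^+$;
\item $A_NU_NB_NU_N^*$, with $\mu,\nu$ on $\T$ having nonzero first moments; here we put $\Gamma=\T$ and $\Omega=\D$.
\end{enumerate}
Let $K=\supp(\mu\boxtimes\nu)$, and define $\eta_\mu$ by
\begin{equation}\label{eta}
\frac1{1-\eta_\mu(z)}=\int\frac{d\mu(t)}{1-zt}.
\end{equation}
We use the following facts from \cite[Section 3]{BBCF}, \cite{BB} and \cite[Theorem 5.1]{BBH}.

On $\T$, the $\eta$-transforms of probability measures are the analytic self-maps of $\D$ fixing $0$. On $[0,\infty)$, apart from $\delta_0$, they are the analytic functions on $\C\setminus[0,\infty)$ that are real on $(-\infty,0)$ and satisfy $\eta(0-)=0$ and $\arg z\le\arg\eta(z)<\pi$ on $\C^+$. These are strictly increasing on $(-\infty,0)$. Each of the two classes is closed under multiplication by constants in $\Gamma$.

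The subordination functions map $\Omega$ to itself and satisfy
\begin{equation}\label{msub}
\eta_{\mu\boxtimes\nu}(z)=\eta_\mu(\omega_1(z))=\eta_\nu(\omega_2(z))=\frac{\omega_1(z)\omega_2(z)}z .
\end{equation}
They continue meromorphically, by reflection, across $\{z\in\Gamma:1/z\notin K\}$. Put $k_\mu(u)=\eta_\mu(u)/u$. For $z\in\Omega$, the value $\omega_1(z)$ is the only fixed point of
\begin{equation}\label{fixed}
u\mapsto z\,k_\nu(z\,k_\mu(u))
\end{equation}
in $\{u:\arg z<\arg u<\pi\}$ in the positive case, and in $\D$ in the unitary case.

By \cite[Theorem 2.3]{BBCF} and \cite[Section 5]{T}, the outliers in $\Gamma$ of a spike $\theta\in\Gamma\setminus\supp(\mu)$ are the points $\rho\in\Gamma\setminus K$ with $\omega_1(1/\rho)=1/\theta$. Writing $Df(z)=zf'(z)/f(z)$, their overlaps are $m(\rho)=1/D\omega_1(1/\rho)$.

\begin{theorem}\label{multthm}
Fix $\mu$ and $\theta\in\Gamma\setminus\supp(\mu)$, and set $c=\eta_\mu(1/\theta)$. If $c\notin\Gamma$, which can happen only in the positive case, then $\theta$ has at most one outlier in $\Gamma$. If $c\in\Gamma$, then $\kappa=D\eta_\mu(1/\theta)-1$ is positive and the following hold.
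\begin{enumerate}[$1$.]
\item For every $\nu$, the spike has a finite number $n$ of outliers in $\Gamma$, and their overlaps satisfy \eqref{budget}. In the unitary case,
\[n<\frac2{1-|\int t\,d\mu(t)|}.\]
\item Let $\rho_1,\dots,\rho_n\in\Gamma$ be distinct, and let $m_1,\dots,m_n>0$ satisfy \eqref{budget} strictly. Then these are exactly the outliers in $\Gamma$ and the overlaps of $\theta$, for some finitely supported $\nu$.
\end{enumerate}
\end{theorem}

\begin{proof}
Let $\rho$ be an outlier. If $c<0$ in the positive case, \eqref{msub} gives $\eta_\nu(c\theta/\rho)=c$, which determines $\rho$. If $c=0$ or $c=\infty$, then $\omega_2$ has a simple zero or a simple pole at $1/\rho$. Letting $z\to1/\rho$ vertically in $\omega_1(z)/z=k_\nu(\omega_2(z))$, we find that $\rho/\theta$ is the nontangential limit of $k_\nu$ at $0$ or at $\infty$. Again $\rho$ is determined.

From now on let $c\in\Gamma$. Note that $c\ne1$ by \eqref{eta}. If $\eta_\lambda$ continues analytically to $1/x\in\Gamma$ and takes the value $1$ there, then \eqref{eta} gives the nontangential limit
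\begin{equation}\label{matom}
\lambda(\{x\})=\lim_{z\to1/x}\frac{1-zx}{1-\eta_\lambda(z)}=\frac1{D\eta_\lambda(1/x)} .
\end{equation}
The measure with transform $\eta_\mu/c$ is not a point mass, since $\eta_\mu$ is not linear. By \eqref{matom} it has mass $q=1/(1+\kappa)$ at $\theta$, so $\kappa>0$.

By \eqref{msub}, $\omega_2$ is analytic at $1/\rho$ and takes the value $1/\tau$ there, where $\tau=\rho/(c\theta)\in\Gamma$. Its derivative does not vanish there, because it preserves $\Omega$. Hence $\eta_\nu$ continues analytically to $1/\tau$, with value $c$. Put $w=1/D\eta_\nu(1/\tau)$. Applying $D$ to \eqref{msub} gives
\[\frac{1+\kappa}{m(\rho)}=\frac{D\omega_2(1/\rho)}w=\frac1{m(\rho)}+D\omega_2(1/\rho)-1,\]
so $w=(m(\rho)+\kappa)/(1+\kappa)$. By \eqref{matom}, $w$ is the mass at $\tau$ of the probability measure with transform $\eta_\nu/c$. Distinct outliers give distinct points $\tau$, and \eqref{budget} follows. In particular $(n-1)\kappa<1$, that is, $n(1-q)<1$. In the unitary case, the measure with transform $\eta_\mu/c$ has first moment $c^{-1}\int t\,d\mu$ and an atom of mass $q$. Thus $|\int t\,d\mu|\ge2q-1$, which completes part 1.

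For part 2, let $\lambda$ have mass $w_k=(m_k+\kappa)/(1+\kappa)$ at $\tau_k=\rho_k/(c\theta)$. Divide the remaining mass, which is positive, among finitely many other points of $\Gamma$, giving each at most $\kappa/(1+\kappa)$. These points can be placed so that $\lambda$ has nonzero first moment. Define $\nu$ by $\eta_\nu=c\eta_\lambda$. By the preceding paragraph, the $\rho_k$ are the only possible outliers.

Fix $k$. Let $u_1(y)$ and $u_2(y)$ be the local inverses of $\eta_\mu$ and $\eta_\nu$ with $u_1(c)=1/\theta$ and $u_2(c)=1/\tau_k$, and put $z(y)=u_1(y)u_2(y)/y$. These functions locally preserve $\Gamma$, and
\[z(c)=\frac1{\rho_k},\qquad Dz(c)=\frac1{1+\kappa}+w_k-1=\frac{m_k}{1+\kappa}>0 .\]
So $u_1$ is an analytic function of $z$ near $1/\rho_k$, with $Du_1=1/m_k>1$ at that point. By construction it is a fixed point of \eqref{fixed}. It lies in the domain of uniqueness when $z=e^{i\varepsilon}/\rho_k$ in the positive case, or $z=(1-\varepsilon)/\rho_k$ in the unitary case, for small $\varepsilon>0$. Hence $u_1$ continues $\omega_1$. Then $\eta_{\mu\boxtimes\nu}=\eta_\mu\circ u_1$ is analytic near $1/\rho_k$ and maps nearby points of $\Gamma$ into $\Gamma\setminus\{1\}$. Inverting \eqref{eta} shows that $\rho_k\notin K$. Thus $\rho_k$ is an outlier with overlap $m_k$.
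\end{proof}

\section{Examples and Further Work}

\begin{example}
In \cite[Example 6.1]{T}, the model of Example \ref{ex1} is simulated with the first $10$ and the first $100$ of the spikes $\tau_j=2+10/j$, which accumulate at the edge of the semicircle law. This edge is not transparent, so the whole sequence has finitely many outliers. We can count them.

For $\tau>2$ put $g=G_\nu(\tau)$. Then $\tau=g+1/g$ and $\kappa_\nu(\tau)/(1+\kappa_\nu(\tau))=g^2$. The two solutions of $F_\mu(x)=x-9/x=1/g$ have weights $\frac12(1\pm(1+36g^2)^{-1/2})$. These exceed $g^2$ exactly when $g^2<(35\pm\sqrt{73})/72$, that is, when $\tau>2.06355\ldots$ and $\tau>2.25586\ldots$ respectively. By Lemma \ref{criterion}, the spike $\tau_j$ has two outliers for $j\le39$, one for $40\le j\le157$, and none for $j\ge158$. The total is $196$.
\end{example}

\begin{example}\label{pointmass}
Let $\mu=\delta_0$, so that $K=\supp(\nu)$ and $\omega_1=F_\nu$. Put $x_k=1/\log(k+2)$ for $k\ge0$, $\rho_k=(x_{k-1}+x_k)/2$ for $k\ge1$, and $\theta=\sum_{k\ge1}(\rho_k-x_k)=x_0/2$. By interlacing, the product $\prod_{k=1}^n(z-\rho_k)/(z-x_k)$ is $1$ minus the Cauchy transform of a positive measure on $\{x_1,\dots,x_n\}$ of mass $\sum_{k=1}^n(\rho_k-x_k)$. Passing to the limit gives
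\[\prod_{k\ge1}\frac{z-\rho_k}{z-x_k}=1-\theta G_\nu(z)\]
for a probability measure $\nu$ on $\{0,x_1,x_2,\dots\}$. Every $\rho_k$ is an outlier of the single spike $\theta$. Since $\dist(\rho_k,K)\ge(x_{k-1}-x_k)/2$, we have $\sum_k\dist(\rho_k,K)^p=\infty$ for $0\le p<1$.
\end{example}

For other polynomials in the two matrices, a spike can have infinitely many outliers even when $\mu$ is not a point mass.

\begin{theorem}\label{poly}
Let $\mu$ be compactly supported on $\R$ and not a point mass, and let $\theta\in\R\setminus\supp(\mu)$ satisfy $\theta\ne0$ and $G_\mu(\theta)\ne0$. There are a compactly supported $\nu$ and infinitely many real numbers $\rho_j$ with the following properties.
\begin{enumerate}[$1$.]
\item If $a$ and $b$ are free with distributions $\mu$ and $\nu$, then no $\rho_j$ lies in the support of the distribution of $b+bab$.
\item Let $A_N$ and $B_N$ be deterministic Hermitian matrices with limiting distributions $\mu$ and $\nu$. Suppose that all their eigenvalues lie in the respective supports, except for one simple eigenvalue $\theta$ of $A_N$. Put $W_N=U_NB_NU_N^*$. Then, almost surely, for every $j$,
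\[\dist\big(\rho_j,\ \sigma(W_N+W_NA_NW_N)\big)\longrightarrow0 .\]
\end{enumerate}
\end{theorem}

\begin{proof}
Set $c=F_\mu(\theta)$, $\kappa=\kappa_\mu(\theta)$, $\beta=\theta-c$, and
\[P(t)=t+\beta t^2,\qquad f_\rho(t)=\frac{ct^2}{\rho-P(t)} .\]

\textit{Step} 1. We find a countably supported $\nu$ with $0\in\supp(\nu)$, and infinitely many $\rho\notin P(\supp(\nu))$, such that
\begin{equation}\label{polycond}
\int(f_\rho-1)\,d\nu=0,\qquad\kappa\int(f_\rho-1)^2\,d\nu<1 .
\end{equation}
Let $t_j=4^{-j}$ and $s=\sum_{j\ge J}t_j$, and put
\[\nu=(1-s)\delta_{t_*}+\sum_{j\ge J}t_j\delta_{t_j}.\]
All estimates below are for $J\to\infty$, uniformly in $j\ge J$. The M\"obius map $f_0(t)=-ct/(1+\beta t)$ satisfies $f_0(-1/\theta)=1$. We can therefore choose $t_*=-1/\theta+o(1)$ so that $\int f_0\,d\nu=1$.

Let $\rho\in I_j=(P(t_j),P(t_j)+t_j/4]$. For large $J$ these intervals are disjoint and miss $P(\supp(\nu))$, and $|\rho-P(t_i)|\ge t_i/2$ for $i\ne j$. We have
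\[f_\rho(t)-f_0(t)=\frac{c\rho\,t^2}{P(t)(\rho-P(t))}.\]
This is $O(\rho)$ at $t=t_i$ for $i\ne j$, and it equals $-c\rho\,(\theta^2/c^2+o(1))$ at $t=t_*$. Also $f_0(t_j)=O(\rho)$. Since $s=o(1)$, we obtain
\begin{equation}\label{secular}
\frac1c\int(f_\rho-1)\,d\nu=\frac{t_j^3}{\rho-P(t_j)}-\rho\Big(\frac{\theta^2}{c^2}+o(1)\Big).
\end{equation}
This continuous function of $\rho$ tends to $+\infty$ at the left end of $I_j$ and is negative at the right end. Let $\rho_j\in I_j$ be a zero. Then \eqref{secular} gives $f_{\rho_j}(t_j)=O(1)$. Moreover $f_{\rho_j}(t_i)=O(t_i)$ for $i\ne j$, and $f_{\rho_j}(t_*)=1+o(1)$. Hence $\int(f_{\rho_j}-1)^2d\nu=o(1)$, and for large $J$ every $\rho_j$ satisfies \eqref{polycond}.

\smallskip
\textit{Step} 2. We reduce to an additive model. Fix $\rho=\rho_j$. Since $\rho\ne0$ and $\supp(\nu)$ is countable, there is a real $\alpha\notin\supp(\mu)\cup\{\theta,\beta\}$ such that $d(t)=\rho-t-\alpha t^2$ has no zero on $\supp(\nu)$. Put
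\[M(x)=\frac1{x-\alpha},\qquad T(t)=-\frac{t^2}{d(t)}.\]
Let $\tilde\mu$ and $\tilde\nu$ be the images of $\mu$ under $M$ and of $\nu$ under $T$. Neither is a point mass. Set $\tilde\theta=M(\theta)$, $\tilde\tau=-M(\beta)$ and $\tilde c=\tilde\theta+\tilde\tau\ne0$. Then $\tilde\theta\notin\supp(\tilde\mu)$, and $\tilde\tau\notin\supp(\tilde\nu)$ because $\rho\notin P(\supp(\nu))$. With $\gamma=(\theta-\alpha)/(\beta-\alpha)$, direct computation gives
\[\frac{\tilde c}{\tilde\theta-M(x)}-1=\gamma\Big(\frac c{\theta-x}-1\Big),\qquad\frac{\tilde c}{\tilde\tau-T(t)}-1=\frac{f_\rho(t)-1}\gamma .\]
By \eqref{L2} and \eqref{polycond}, it follows that $F_{\tilde\mu}(\tilde\theta)=F_{\tilde\nu}(\tilde\tau)=\tilde c$ and $\kappa_{\tilde\mu}(\tilde\theta)\kappa_{\tilde\nu}(\tilde\tau)<1$. By Theorem \ref{bbh}, the point $\tilde\theta+\tilde\tau-\tilde c=0$ is an outlier of $\tilde\theta$ for $\tilde\mu\boxplus\tilde\nu$. Realize $a$ and $b$ in a von Neumann algebra with a faithful trace. Then $M(a)+T(b)$ is invertible. By the finite version of Theorem \ref{thompson}, the matrix $M(A_N)+T(W_N)$ almost surely has an eigenvalue tending to $0$.

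Finally, the two Schur complements of
\[\begin{bmatrix}d(W_N)&W_N\\W_N&M(A_N)\end{bmatrix}\]
are $\rho-W_N-W_NA_NW_N$ and $M(A_N)+T(W_N)$. All blocks, and the inverses of the diagonal blocks, are bounded uniformly in $N$. So the least singular value of one complement tends to zero exactly when that of the other does, which proves part 2. The same block matrix with $a,b$ in place of $A_N,W_N$ shows that $\rho-b-bab$ is invertible, which proves part 1.
\end{proof}

We end with three questions.
\begin{enumerate}
\item For which self-adjoint polynomials is the number of outliers of a spike bounded independently of $\nu$? Is the anticommutator $ab+ba$ one of them?
\item Which sequences $(n_i)$ occur in the borderline case $\sup_i(n_i-1)\kappa_i=1$ of Theorem \ref{sequence}?
\item What are the sharp analogues of \eqref{LTone} in the multiplicative models?
\end{enumerate}

\end{document}
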